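\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\textup{C}}

\begin{document}

\title{Multishot Network Decoding Against a\\ Slowly Moving Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error communication over the Diamond Network when the adversary can change the edge it attacks, but only at limited speed. The alphabet has a fixed size $q\ge2$, the intermediate nodes process each round separately, and the adversary is never obliged to alter a symbol. If it must wait $\ell$ rounds between moves, the capacity is $1-(\log_q\ell+O(\log\log\ell))/\ell$ as $\ell\to\infty$. If it can move only at multiples of $\ell$, the loss is asymptotically half as large. Over $n$ rounds, we find the exact size of the largest code when there are no moves and $n$ is large. We show that this size is $\Theta(q^n/n^2)$ when one move is allowed, and that the rate tends to $1$ precisely when the number of moves is $o(n)$. The converses cover nonlinear and round-dependent network codes. Their main ingredient is a Sperner-type bound that multiplies across time windows.
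\end{abstract}

\section{Introduction}

In network coding, intermediate nodes compute on the symbols they receive instead of only relaying them~\cite{ACLY}. Ravagnani and Kschischang~\cite{RK} studied networks in which an adversary is confined to a prescribed set of edges, and proved a Singleton Cut-Set Bound for them. Beemer and Ravagnani~\cite{BR} found that the Diamond Network misses this bound: over an alphabet of size $q$, one use of it carries $q-1$ messages rather than $q$. The one-shot theory was developed further in~\cite{BKR,HKKR}.

Cotardo, Matthews, Ravagnani and Shapiro~\cite{CMRS1,CMRS2} considered repeated uses of the network in two scenarios. If the adversary stays on one edge forever, the rate of the Diamond Network tends to the cut-set value $1$. If it chooses a new edge in every round, the rate remains $\log_q(q-1)$.

In this paper we ask what happens between these extremes: \emph{how does the capacity depend on the speed of the adversary?} We keep the round-by-round network codes of the second scenario, and we let the adversary leave a symbol unchanged whenever it wishes. For fixed $q$, we show that an adversary that must wait $\ell$ rounds between moves costs
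\[
(1+o(1))\,\frac{\log_q\ell}{\ell}
\]
symbols per round as $\ell\to\infty$. The natural scheme, which fixes the number of occurrences of a reserved symbol in each block of $\ell$ rounds, loses only half of this. It is optimal to first order when the moves are aligned with the blocks. Our result shows that not knowing the times of the moves doubles the loss, whatever functions the nodes apply. We also limit the total number of moves in $n$ rounds. We determine the largest code exactly for no moves and large $n$, and up to a constant factor for one move. For any larger number $s$ of moves we determine the redundancy up to a factor of order $\log(2n/s)$.

The problem leads to families of sets in which every difference of two members changes sign often. Forbidding differences with no sign change gives antichains, which are also the codes detecting all asymmetric errors~\cite{Fre}. Karpas and Long~\cite{KL} studied families avoiding one prescribed sign pattern. The closest result we know is due to Gunby, He, Narayanan and Spiro~\cite{GHNS}: an antichain in $\{0,1\}^n$ with minimum distance $3$ has size $O(2^nn^{-3/2})$. This applies when all differences with at most one sign change are forbidden. We show that the correct order in that case is $2^nn^{-2}$. A capacity converse requires more, namely a bound that survives taking products. We obtain one by constructing a positive semidefinite certificate in the sense of Lov\'asz~\cite{Lov}.

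Section~\ref{sec:model} describes the model. Section~\ref{sec:sets} reduces it to set families and constructs the certificate. Section~\ref{sec:regI} treats waiting times, and Section~\ref{sec:regII} treats a limited number of moves. Section~\ref{sec:future} lists what remains open.

\section{Network Decoding with a Moving Adversary}
\label{sec:model}

Fix an alphabet $\mA$ of size $q\ge2$. Logarithms are to base $q$, implied constants depend only on $q$, and $[n]=\{1,\dots,n\}$.

The \textbf{Diamond Network} has a source, two intermediate nodes $V_1,V_2$, and a terminal. The edge $e_1$ joins the source to $V_1$, and the edges $e_2,e_3$ join the source to $V_2$. Each intermediate node has one error-free edge to the terminal. Every edge carries one symbol per round.

\begin{definition}
A \textbf{network code} for $n$ rounds consists of functions $\mF^i_1:\mA\to\mA$ and $\mF^i_2:\mA^2\to\mA$ for $i\in[n]$. If $e_1,e_2,e_3$ deliver $a,b,c$ in round $i$, the terminal receives $(\mF^i_1(a),\mF^i_2(b,c))$.
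\end{definition}

\begin{definition}
An \textbf{itinerary} is a sequence $\iota\in\{1,2,3\}^n$. In round $i$ the adversary may replace the symbol on $e_{\iota_i}$ by any symbol, possibly the same one. A \textbf{move} of a sequence $v$ is an index $i<n$ with $v_i\ne v_{i+1}$.
\end{definition}

We consider three scenarios, where $\ell\ge1$ and $s\ge0$.
\begin{enumerate}[label=B.\arabic*]
\item\label{dwell} Any two moves differ by at least $\ell$.
\item\label{clock} Every move is a multiple of $\ell$.
\item\label{budget} There are at most $s$ moves.
\end{enumerate}
A sequence, over any set of values, is \textbf{admissible} if its moves obey the scenario at hand. Deleting moves preserves admissibility, and constant sequences are always admissible.

\begin{definition}
Two words of $(\mA^3)^n$ are \textbf{confusable} if they can produce the same output at the terminal, each under some admissible itinerary. A code $C\subseteq(\mA^3)^n$ is \textbf{unambiguous} if no two distinct codewords are confusable. We write $M(n)$ for the largest size of such a code, maximized over all network codes.
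\end{definition}

In Scenarios~\ref{dwell} and~\ref{clock} we denote the limit of $\frac1n\log M(n)$ by $\C(\ell)$ and $\C^{\rm sync}(\ell)$ respectively, with $n$ running over the multiples of $\ell$ in the second case. The limits exist because concatenating codes makes $M$ supermultiplicative. In Scenario~\ref{budget} we write $M(n,s)$ for $M(n)$.

\begin{remark}\label{rem:conv}
The case $\ell=1$ is Scenario A.2 of~\cite{CMRS1}, and the case $s=0$ corresponds to its Scenario A.1. The code of size $q^n-1$ given there for A.1 assumes that the adversary alters a symbol in every round. The same size is achievable if $V_2$ may process all $n$ rounds at once. We make neither assumption, and Theorem~\ref{thm:zero} shows that the optimum is then smaller by a factor of order $\sqrt n$.
\end{remark}

\begin{notation}
Let $p=1/q$. For a finite set $R$, let $\mu$ be the product measure on $\{0,1\}^R$ in which each coordinate is $1$ with probability $p$. We identify binary vectors with sets. Put
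\[
b_n(k)=\binom nk p^k(1-p)^{n-k},\qquad \beta_n=\max_k b_n(k).
\]
The sequence $\beta_n$ is nonincreasing, and $\beta_n\sim(2\pi p(1-p)n)^{-1/2}$. The \textbf{sign changes} of a real vector are counted after deleting its zeros.
\end{notation}

Our constructions use the following standard estimate.

\begin{lemma}\label{lem:ent}
Let $Z_1,\dots,Z_t$ be integer random variables with $\operatorname{Var}Z_j\le N_j/2$, where $N_j\ge1$. Then $(Z_1,\dots,Z_t)$ takes some value with probability at least $\prod_j(10N_j)^{-1/2}$.
\end{lemma}
\begin{proof}
An integer random variable $Z$ has entropy at most $\frac12\log(2\pi e(\operatorname{Var}Z+\frac1{12}))$; see~\cite[Chapter~8]{CT}. For $Z_j$ this is at most $\frac12\log(10N_j)$. Entropy is subadditive, and a random variable of entropy $H$ takes some value with probability at least $q^{-H}$.
\end{proof}

\section{From Network Codes to Set Families}
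\label{sec:sets}

\subsection{The Reduction}

The results of this subsection hold in all three scenarios.

\begin{definition}
Let $R\subseteq[n]$. Distinct $x,y\in\{0,1\}^R$ \textbf{conflict} if there is an admissible $v\in\{\pm1\}^n$ with $v_i(y_i-x_i)\ge0$ for all $i\in R$. We denote by $\alpha(R)$ the largest $\mu$-measure of a conflict-free family in $\{0,1\}^R$.
\end{definition}

We start with the lower bound. It uses the node functions of~\cite{BR}, but allows the source to send the reserved symbol.

\begin{proposition}\label{prop:star}
We have $M(n)\ge q^n\alpha([n])$.
\end{proposition}
\begin{proof}
Fix $\star\in\mA$. Let $V_1$ forward its input. Let $V_2$ output the common value of its inputs if they agree, and $\star$ otherwise. For $t\in\mA^n$, let $x(t)$ be the indicator vector of the positions of $\star$. Given a conflict-free family $\mG$, send on all three edges a word $t$ with $x(t)\in\mG$. There are $q^n\mu(\mG)$ such words.

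Suppose that $t$ and $t'$ produce the same output, the former under the itinerary $\iota$. Put $v_i=-1$ if $\iota_i=1$ and $v_i=1$ otherwise, so that $v$ is admissible. In round $i$ of the transmission of $t'$, the output of $V_2$ lies in $\{t'_i,\star\}$, and at least one of the two nodes outputs $t'_i$.

If $v_i=-1$, then $V_2$ outputs $t_i$, so $t_i\in\{t'_i,\star\}$. If $v_i=1$, then both outputs lie in $\{t_i,\star\}$, so $t'_i\in\{t_i,\star\}$. Thus $v_i(x(t')_i-x(t)_i)\ge0$ for all $i$, which forces $x(t)=x(t')$. The same two inclusions now give $t=t'$.
\end{proof}

For the upper bound, fix any network code. If the word $u$ equals $(a,b,c)$ in round $i$, put $w_i(u)=\mF_2^i(b,c)$ and
\begin{align*}
S_i^2(u)&=\{\mF_2^i(b',c):b'\in\mA\},\\
S_i^3(u)&=\{\mF_2^i(b,c'):c'\in\mA\}.
\end{align*}
Both sets contain $w_i(u)$.

\begin{lemma}\label{lem:conf}
Let $j\in\{2,3\}$ and let $v\in\{\pm1\}^n$ be admissible. Suppose that $w_i(u')\in S_i^j(u)$ whenever $v_i=1$, and $w_i(u)\in S^j_i(u')$ whenever $v_i=-1$. Then $u$ and $u'$ are confusable.
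\end{lemma}
\begin{proof}
If $v_i=1$, attack $u$ on $e_j$ so that $V_2$ outputs $w_i(u')$, and attack $u'$ on $e_1$ so that $V_1$ receives the same symbol as for $u$. If $v_i=-1$, exchange the roles of $u$ and $u'$. The outputs coincide, and both itineraries have the same moves as $v$.
\end{proof}

Call round $i$ \textbf{$j$-absorbing} if some symbol $\star_i$ belongs to $S_i^j(u)$ for every $u$. Call it \textbf{$j$-leaky} if $|S_i^j(u)|\ge2$ for every $u$.

\begin{lemma}\label{lem:dich}
Every round is $2$-absorbing or $3$-leaky. Likewise, every round is $3$-absorbing or $2$-leaky.
\end{lemma}
\begin{proof}
If round $i$ is not $3$-leaky, there is $b$ such that $\mF^i_2(b,\cdot)$ is constant. Its value lies in $S^2_i(u)$ for every $u$. The second statement is symmetric.
\end{proof}

The proof of the next lemma combines Lubell's random chains~\cite{Lub} with a rank argument of the kind used for the Sperner capacity of digraphs~\cite{Alon}.

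\begin{lemma}\label{lem:two}
Let $C$ be unambiguous and let $j\in\{2,3\}$. Let $R$ be a set of $j$-absorbing rounds, and let $\Lambda$ be a set of $j$-leaky rounds disjoint from $R$. Then
\[
|C|\le q^n\alpha(R)\quad\text{and}\quad |C|\le q^n\beta_{|R|}(1-p)^{|\Lambda|}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:conf}, the map $u\mapsto w(u)$ is injective on $C$. Put $r=|R|$, and let $x(u)\in\{0,1\}^R$ indicate the rounds with $w_i(u)=\star_i$. For $i\in R$, choose $a_i\in\mA\setminus\{\star_i\}$ independently and uniformly. We \emph{keep} $u$ if $w_i(u)\in\{\star_i,a_i\}$ for all $i\in R$. This happens with probability
\[
(q-1)^{-(r-|x(u)|)}=\bigl(q^r\mu(x(u))\bigr)^{-1}.
\]

For the first bound, split $C$ into $q^{n-r}$ classes according to the values of $w$ outside $R$. In one class, the vectors $x(u)$ of the kept words are distinct. By Lemma~\ref{lem:conf} they form a conflict-free family $\mG$. The size of the class is therefore $\E[q^r\mu(\mG)]\le q^r\alpha(R)$.

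For the second bound, split $C$ into $q^{n-r-|\Lambda|}$ classes according to the values of $w$ outside $R\cup\Lambda$. Choose independently a uniform maximal chain in $\{0,1\}^R$, and now keep $u$ only if, in addition, $x(u)$ lies on the chain. Each word is kept with probability $(q^rb_r(|x(u)|))^{-1}\ge(q^r\beta_r)^{-1}$. It suffices to show that each class has at most $(q-1)^{|\Lambda|}$ kept words.

For $i\in\Lambda$ pick $w'_i(u)\in S^j_i(u)\setminus\{w_i(u)\}$, and define a function on $\mA^\Lambda$ by
\[
g_u(t)=\prod_{i\in\Lambda}\bigl(\mathbf 1[t_i=w_i(u)]-\mathbf 1[t_i=w'_i(u)]\bigr).
\]
Each factor sums to zero over $\mA$, so all these functions lie in a real vector space of dimension $(q-1)^{|\Lambda|}$. We have $g_u(w(u)|_\Lambda)=1$. If $u\ne u'$ are kept words of one class with $x(u)\subseteq x(u')$, then $g_u(w(u')|_\Lambda)=0$, since otherwise Lemma~\ref{lem:conf} applies with $v=(1,\dots,1)$. Ordering the kept words along the chain gives a triangular evaluation matrix with unit diagonal. Their functions $g_u$ are thus linearly independent.
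\end{proof}

\begin{proposition}\label{prop:red}
Let $\gamma=\sqrt{1-p}$. There is $R\subseteq[n]$ such that
\begin{align}
M(n)&\le q^n\alpha(R),\label{eq:red1}\\
M(n)&\le q^n\beta_{|R|}\gamma^{\,n-|R|}.\label{eq:red2}
\end{align}
\end{proposition}
\begin{proof}
Take an optimal network code, and let $R$ consist of the rounds that are both $2$-absorbing and $3$-absorbing. By Lemma~\ref{lem:dich}, there is $j$ such that at least half of the other rounds are $j$-leaky. Apply Lemma~\ref{lem:two}.
\end{proof}

In words, a code of size close to $q^n$ must have a reserved symbol in almost every round. It is then limited by $\alpha(R)$.

\subsection{Differences with One Sign Change}

The aim of this subsection is the following bound. Coordinates in a subset of $[n]$ carry their natural order.

\begin{theorem}\label{thm:win}
There is $\kappa=\kappa(q)\ge1$ with the following property. Let $L\ge1$ and let $W_1,\dots,W_m\subseteq R$ be disjoint sets of size $2L$. Suppose that $\mG\subseteq\{0,1\}^R$ contains no distinct $x,y$ such that $x-y$ vanishes outside $\bigcup_tW_t$ and has at most one sign change on each $W_t$. Then
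\[
\mu(\mG)\le(\kappa/L^2)^m.
\]
\end{theorem}

We identify real symmetric matrices with quadratic forms, and write $A\succeq B$ if $A-B$ is positive semidefinite. We use repeatedly that $A\succeq A'\succeq0$ and $B\succeq B'\succeq0$ imply $A\otimes B\succeq A'\otimes B'$.

Let $\mathcal E$ be the family of all even subsets of $[L]$, or of all odd subsets. For $x\in\mathcal E$ put $\lambda(x)=\binom L{|x|}^{-1}$, and let $D$ be the diagonal matrix with entries $\lambda(x)$. Finally, put
\[
\delta(k)=\frac2{k+1}+\frac2{L-k+1}.
\]

\begin{lemma}\label{lem:chain}
There are symmetric matrices $P,Q,\Psi$ indexed by $\mathcal E$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $P(x,x)=\lambda(x)$, and $P(x,y)=0$ unless $x\subseteq y$ or $y\subseteq x$.
\item $Q(x,x)\le\lambda(x)\delta(|x|)$, and $Q(x,y)=0$ unless $x$ and $y$ differ in at most two coordinates.
\item $0\preceq\Psi\preceq D$ and $\Psi\preceq Q$.
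\item $P\succeq(D-\Psi)+\lambda\lambda^\top$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X_0\subset\dots\subset X_L$ be a uniform maximal chain of subsets of $[L]$. It is a Markov chain. Throughout, $k\in\{0,\dots,L\}$ has the parity of the sets in $\mathcal E$. For $f:\mathcal E\to\mathbb R$ put $\varphi_k=f(X_k)$, and define
\[
P(f)=\E\Bigl(\sum_k\varphi_k\Bigr)^2.
\]
Then (i) holds. Moreover, $D(f)=\sum_k\E\varphi_k^2$ and $\lambda^\top f=\sum_k\E\varphi_k$.

For $0<k<L$, let $U_k$ be the space of random variables that are a function of $X_{k-1}$ plus a function of $X_{k+1}$. For $k\in\{0,L\}$, let $U_k$ be the constants. Let $\psi_k$ be the orthogonal projection of $\varphi_k$ onto $U_k$, and put $\eta_k=\varphi_k-\psi_k$. Define
\[
\Psi(f)=\sum_k\E\psi_k^2 .
\]
Clearly $0\preceq\Psi\preceq D$.

We next prove (iv). We have $\eta_k=0$ for $k\in\{0,L\}$. For the other $k$, the variable $\eta_k$ is a function of $(X_{k-1},X_k,X_{k+1})$, with conditional mean zero given $X_{k-1}$ and also given $X_{k+1}$. By the Markov property, it is orthogonal to every function of $(X_0,\dots,X_{k-1})$ and to every function of $(X_{k+1},\dots,X_L)$. Distinct indices differ by at least $2$. Hence $\eta_k$ is orthogonal to every $\psi_{k'}$, and to every $\eta_{k'}$ with $k'\ne k$. It follows that
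\begin{align*}
P(f)&=\sum_k\E\eta_k^2+\E\Bigl(\sum_k\psi_k\Bigr)^2\\
&\ge D(f)-\Psi(f)+(\lambda^\top f)^2,
\end{align*}
where we used $\E\psi_k=\E\varphi_k$.

It remains to construct $Q$. Let $0<k<L$, and write $X_k=X_{k-1}\cup\{i\}$ and $X_{k+1}=X_k\cup\{j\}$. Put $\varphi'_k=f(X_{k-1}\cup\{j\})$. Exchanging $i$ and $j$ preserves the law of the chain and fixes $X_{k-1}$ and $X_{k+1}$. Thus $\psi_k$ is also the projection of $\varphi_k'$ onto $U_k$. Put
\begin{gather*}
g_k=\E[\varphi_k'\mid X_k,i],\qquad h_k=\E[\varphi_k'\mid X_k,j],\\
m_k=\E[\varphi_k'\mid X_k].
\end{gather*}
Given $X_k$, the elements $i$ and $j$ are independent. Therefore $\varphi_k'-(g_k+h_k-m_k)$ has conditional mean zero given $(X_k,i)$ and given $(X_k,j)$, so it is orthogonal to $U_k$. By the same independence, $g_k-m_k$, $h_k-m_k$ and $m_k$ are pairwise orthogonal. We obtain
\begin{align*}
\E\psi_k^2&\le\E(g_k+h_k-m_k)^2\\
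&=\E g_k^2+\E h_k^2-\E m_k^2.
\end{align*}
Define
\[
Q(f)=\sum_{0<k<L}(\E g_k^2+\E h_k^2)+\sum_{k\in\{0,L\}}\varphi_k^2 .
\]
Then $\Psi\preceq Q$, which completes (iii).

The variable $g_k$ is the average of $f$ over the $L-k$ sets of size $k$ that contain $X_{k-1}$ and differ from $X_k$. Similarly, $h_k$ is the average over the $k$ sets of size $k$ that lie in $X_{k+1}$ and differ from $X_k$. This gives the support condition in (ii). By symmetry, a fixed $k$-set $x$ occurs in the first average with probability $(L-k)\lambda(x)$ and in the second with probability $k\lambda(x)$. Hence
\[
Q(x,x)=\lambda(x)\Bigl(\frac1{L-k}+\frac1k\Bigr)\le\lambda(x)\delta(k).
\]
For $|x|\in\{0,L\}$ we have $Q(x,x)=\lambda(x)=1\le\delta(|x|)$.
\end{proof}

We now join two halves of a window. The large diagonal terms cancel, and only the small diagonal of $Q$ is left.

\begin{lemma}\label{lem:kernel}
There are $\kappa=\kappa(q)\ge1$ and, for each $L\ge1$, a symmetric matrix $K$ indexed by $\{0,1\}^{2L}$ such that:
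\begin{enumerate}[label=(\roman*)]
\item $K\succeq\mu\mu^\top$;
\item $K(x,x)\le\kappa L^{-2}\mu(x)$;
\item $K(x,y)=0$ unless $x-y$ has at most one sign change.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $x=(x_1,x_2)$, where $x_1$ consists of the first $L$ coordinates. The parities of $|x_1|$ and $|x_2|$ split the cube into four classes $\mathcal E_1\times\mathcal E_2$. On one class, apply Lemma~\ref{lem:chain} to each factor, put $\nu=\lambda_1\otimes\lambda_2$, and define
\begin{align*}
K_0={}&P_1\otimes P_2-D_1\otimes D_2\\
&+Q_1\otimes D_2+D_1\otimes Q_2 .
\end{align*}
Both summands in Lemma~\ref{lem:chain}(iv) are positive semidefinite. Dropping the cross terms and then $\Psi_1\otimes\Psi_2$, we get
\begin{align*}
P_1\otimes P_2&\succeq(D_1-\Psi_1)\otimes(D_2-\Psi_2)+\nu\nu^\top\\
&\succeq D_1\otimes D_2-Q_1\otimes D_2\\
&\qquad-D_1\otimes Q_2+\nu\nu^\top .
\end{align*}
Thus $K_0\succeq\nu\nu^\top$. On the diagonal the first two terms of $K_0$ cancel, so
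\[
K_0(x,x)\le\nu(x)\bigl(\delta(|x_1|)+\delta(|x_2|)\bigr).
\]
If $K_0(x,y)\ne0$, then either $x$ and $y$ are comparable on each half, or they differ in at most two coordinates. In both cases $x-y$ has at most one sign change.

Put $b(x)=b_L(|x_1|)b_L(|x_2|)$, so that $\mu(x)=b(x)\nu(x)$. Define $K(x,y)=4b(x)b(y)K_0(x,y)$ when $x,y$ lie in the same class, and $K(x,y)=0$ otherwise. Then (iii) holds, and (i) follows from the Cauchy--Schwarz inequality over the four classes. Finally,
\begin{align*}
b_L(k)\delta(k)&=\frac{2b_{L+1}(k+1)}{(L+1)p}+\frac{2b_{L+1}(k)}{(L+1)(1-p)}\\
&\le\frac{2\beta_{L+1}}{(L+1)p(1-p)} .
\end{align*}
Therefore
\[
\frac{K(x,x)}{\mu(x)}\le\frac{16\beta_L\beta_{L+1}}{(L+1)p(1-p)}=O(L^{-2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:win}]
After conditioning on the coordinates outside the windows, we may assume $R=\bigcup_tW_t$. The matrix $K^{\otimes m}$ dominates $\mu\mu^\top$ on $\{0,1\}^R$, and it vanishes on pairs of distinct members of $\mG$. Evaluating it at the indicator function of $\mG$ gives
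\[
\mu(\mG)^2\le\sum_{x\in\mG}K^{\otimes m}(x,x)\le(\kappa/L^2)^m\mu(\mG).\qedhere
\]
\end{proof}

\section{Multishot Regime I: Waiting Times}
\label{sec:regI}

\subsection{Moves at Arbitrary Times}

In this subsection we work in Scenario~\ref{dwell} and prove our main result.

\begin{theorem}\label{thm:main}
For fixed $q\ge2$ and $\ell\to\infty$,
\[
\frac{\log\ell-\log\log\ell-O(1)}{\ell}\le1-\C(\ell)\le\frac{\log(\sqrt{10}\,\ell)}{\ell}.
\]
In particular, $1-\C(\ell)\sim(\log\ell)/\ell$.
\end{theorem}

We start with the construction. It uses weighted checksums in the manner of Varshamov and Tenengolts~\cite{VT}. A checksum with linearly varying weights is three times as costly as a plain count, so each one is shared by two neighboring blocks.

\begin{proposition}\label{prop:low}
For every $\ell\ge1$ we have $\C(\ell)\ge1-\log(\sqrt{10}\,\ell)/\ell$.
\end{proposition}
\begin{proof}
Let $n=2\ell m$. Split $[n]$ into consecutive intervals $H_1,\dots,H_{2m}$ of length $\ell$, and put $H_0=H_{2m+1}=\emptyset$. Let $\tau:[n]\to[\ell]$ run through $\ell,\dots,1$ on $H_j$ for odd $j$, and through $1,\dots,\ell$ for even $j$. For $x\in\{0,1\}^n$ and $0\le j\le2m$, define
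\[
Z_j(x)=\begin{cases}\sum_{i\in H_j\cup H_{j+1}}x_i&\text{if $j$ is odd,}\\[2pt]
\sum_{i\in H_j\cup H_{j+1}}\tau(i)x_i&\text{if $j$ is even.}\end{cases}
\]
We claim that every fiber of $(Z_0,\dots,Z_{2m})$ is conflict-free.

Let $v\in\{\pm1\}^n$ be admissible. Set $v_{n+1}=v_n$ and $\varepsilon_j=v_{j\ell+1}$ for $0\le j\le2m$. Each $H_j$ contains at most one move. Hence $v$ equals $\varepsilon_{j-1}$ on an initial segment of $H_j$ and $\varepsilon_j$ on the rest of $H_j$.

We choose nonzero reals $c_0,\dots,c_{2m}$, with $c_j$ of sign $\varepsilon_j$, and write $\sum_jc_jZ_j(x)=\sum_i\phi(i)x_i$. For $i\in H_j$ we have
\[
\phi(i)=\begin{cases}c_{j-1}\tau(i)+c_j&\text{if $j$ is odd,}\\ c_{j-1}+c_j\tau(i)&\text{if $j$ is even.}\end{cases}
\]
If $\varepsilon_{j-1}=\varepsilon_j$, then $\phi$ has this sign on all of $H_j$. Otherwise $\phi$ has sign $\varepsilon_{j-1}$ before a threshold and sign $\varepsilon_j$ after it. By choosing the ratio $|c_j/c_{j-1}|$ we can place the threshold in any gap of $H_j$, or just beyond either end. These ratios can be chosen one after another. We can therefore arrange that $v_i\phi(i)>0$ for all $i$.

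Now let $x,y$ lie in one fiber and satisfy $v_i(y_i-x_i)\ge0$ for all $i$. Then $\sum_i\phi(i)(y_i-x_i)=0$ and every term is nonnegative, so $x=y$. This proves the claim.

Under $\mu$, the variance of $Z_j$ is at most $\ell/2$ for odd $j$ and at most $\ell^3/2$ for even $j$. By Lemma~\ref{lem:ent},
\[
\alpha([n])\ge(10\ell)^{-m/2}(10\ell^3)^{-(m+1)/2}.
\]
Apply Proposition~\ref{prop:star} and let $m\to\infty$.
\end{proof}

We are now ready to prove the converse.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The right-hand inequality is Proposition~\ref{prop:low}. For the left-hand one, let $\ell$ be large and let $R$ be as in Proposition~\ref{prop:red}. For those $n$ with $M(n)\le q^n\ell^{-n/\ell}$, the loss in rate is already at least $(\log\ell)/\ell$. For all other $n$, inequality~\eqref{eq:red2} gives
\begin{equation}\label{eq:few}
n-|R|=O\bigl(n(\log\ell)/\ell\bigr).
\end{equation}

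Put $L=\lceil\ell/\log\ell\rceil$. Going through $R$ in increasing order, alternately take $2L$ elements as a window and skip $2\ell$ elements. This produces $m=\lfloor|R|/(2L+2\ell)\rfloor$ windows $W_1,\dots,W_m$.

Let $x\ne y$ agree outside the windows, and suppose that $y-x$ has at most one sign change on each window. We show that $x$ and $y$ conflict. On the interval spanned by $W_t$, choose signs $v_i$ that have at most one move and satisfy $v_i(y_i-x_i)\ge0$ on $W_t$. Extend $v$ to $[n]$ by making, when necessary, one further move at $\max W_t+\ell$ for each $t<m$. Since $\min W_{t+1}-\max W_t>2\ell$, any two moves differ by at least $\ell$. So $v$ is admissible.

Theorem~\ref{thm:win} now gives $\alpha(R)\le(\kappa/L^2)^m$. By~\eqref{eq:red1} and~\eqref{eq:few},
\begin{align*}
1-\frac{\log M(n)}n&\ge\frac mn\,(2\log L-\log\kappa)\\
&\ge\Bigl(1-O\Bigl(\frac{\log\ell}\ell\Bigr)\Bigr)\frac{\log L-\frac12\log\kappa}{\ell+L}\\
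&\qquad-O\Bigl(\frac{\log\ell}n\Bigr).
\end{align*}
Let $n\to\infty$. We have $\log L=\log\ell-\log\log\ell+O(1)$ and $(L/\ell)\log L=O(1)$, and the statement follows.
\end{proof}

\subsection{Moves at Known Times}

We turn to Scenario~\ref{clock}, where the loss is asymptotically half as large.

\begin{theorem}\label{thm:sync}
For fixed $q\ge2$ and $\ell\to\infty$,
\[
1-\C^{\rm sync}(\ell)=\frac{\frac12\log\ell+O(1)}{\ell}.
\]
\end{theorem}
\begin{proof}
Split $[n]$ into consecutive blocks of length $\ell$. Two distinct vectors conflict exactly when they are comparable on every block. Prescribing the most likely weight on each block gives $\alpha([n])\ge\beta_\ell^{n/\ell}$. Proposition~\ref{prop:star} then yields the upper bound on the loss.

Conversely, let $R$ have $r_t$ elements in block $t$. A conflict-free family meets a product of maximal chains, one for each block, at most once. A uniformly random such product contains $x$ with probability at least $\mu(x)/\prod_t\beta_{r_t}$. Hence
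\begin{equation}\label{eq:lym}
\alpha(R)\le\prod_t\beta_{r_t}.
\end{equation}
Take $R$ from Proposition~\ref{prop:red}. As in the previous proof, we may assume~\eqref{eq:few}. Then all but a fraction $O((\log\ell)/\ell)$ of the blocks have $r_t\ge\ell/2$, and for these $\beta_{r_t}=O(\ell^{-1/2})$. The bound follows from~\eqref{eq:red1} and~\eqref{eq:lym}.
\end{proof}

\begin{remark}
Waiting times below $q$ give no gain if the nodes use the same functions in every round. Indeed, let $\ell\le q-1$ in Scenario~\ref{dwell} or~\ref{clock}. Either all rounds are $3$-leaky or all are $2$-absorbing. In the first case Lemma~\ref{lem:two} gives $|C|\le(q-1)^n$. In the second, the same bound follows from Lemma~\ref{lem:two} and~\eqref{eq:lym}. Here we use that $\beta_r=(1-p)^r$ for $r\le q-1$, and that the itineraries of Scenario~\ref{clock} are admissible in both scenarios. Never sending $\star$ attains this bound.
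\end{remark}

\section{Multishot Regime II: Few Moves}
\label{sec:regII}

In this section we work in Scenario~\ref{budget}. Two distinct vectors now conflict exactly when their difference has at most $s$ sign changes.

\subsection{At Most One Move}

\begin{theorem}\label{thm:zero}
For every $q\ge2$ and all $n\ge n_0(q)$,
\[
M(n,0)=\max_k\binom nk(q-1)^{n-k}.
\]
In particular, $M(n,0)\sim q^{n+1}/\sqrt{2\pi(q-1)n}$.
\end{theorem}
\begin{proof}
The maximum equals $q^n\beta_n$. Vectors of equal weight do not conflict, so Proposition~\ref{prop:star} gives $M(n,0)\ge q^n\beta_n$. By~\eqref{eq:red2},
\[
M(n,0)\le q^n\gamma^n\max_{0\le r\le n}\beta_r\gamma^{-r}.
\]
Since $\beta_{r+1}/\beta_r\to1$ and $\gamma<1$, the sequence $\beta_r\gamma^{-r}$ is eventually increasing and tends to infinity. For large $n$ the maximum is thus attained at $r=n$.
\end{proof}

A single move raises the redundancy $n-\log M(n,s)$ from about $\frac12\log n$ to about $2\log n$.

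\begin{theorem}\label{thm:one}
For every fixed $q\ge2$ we have $M(n,1)=\Theta(q^n/n^2)$.
\end{theorem}
\begin{proof}
As in~\cite[Section~3.2]{KL}, consider the weight $\sum_ix_i$ and the sum $\sum_iix_i$. Every sign vector with at most one move is the sign of an affine function of $i$. So the fibers of this pair of statistics are conflict-free, by the argument of Proposition~\ref{prop:low}. Lemma~\ref{lem:ent} gives $\alpha([n])\ge1/(10n^2)$, and hence $M(n,1)\ge q^n/(10n^2)$.

This lower bound and~\eqref{eq:red2} show that the set $R$ of Proposition~\ref{prop:red} has $n-|R|=O(\log n)$. Theorem~\ref{thm:win}, with one window and $L=\lfloor|R|/2\rfloor$, gives $\alpha(R)=O(n^{-2})$. Apply~\eqref{eq:red1}.
\end{proof}

Two sets $A,B\subseteq[n]$ are \textbf{strongly separated}~\cite{LZ} if every element of $A\setminus B$ is smaller than every element of $B\setminus A$, or vice versa. The bounds on $\alpha([n])$ in the last proof, for $q=2$, give the following analogue of Sperner's theorem.

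\begin{corollary}
The largest family of subsets of $[n]$ in which no two distinct members are strongly separated has size $\Theta(2^n/n^2)$.
\end{corollary}

\subsection{Any Number of Moves}

For general $s$ our bounds on the redundancy differ by a factor of order $\log(2n/s)$. They still determine when the cut-set value is reached. The construction adapts the level-by-level hashing used in file synchronization~\cite{IMS}.

\begin{theorem}\label{thm:many}
For fixed $q\ge2$ and all $1\le s<n$, the redundancy $\rho=n-\log M(n,s)$ satisfies
\[
s\log\frac ns-O(s)\le\rho\le O\Bigl(s\log^2\frac{2n}s\Bigr).
\]
For a sequence $s=s(n)$, the rate $\frac1n\log M(n,s)$ tends to $1$ if and only if $s=o(n)$.
\end{theorem}
\begin{proof}
We first bound $\rho$ from below. Take $R$ from Proposition~\ref{prop:red}, and note that $\rho\ge0$. If $|R|\le n/2$, then~\eqref{eq:red2} gives $\rho\ge cn$ for some $c=c(q)>0$. This suffices, because $\log t\le ct+O(1)$ for $t\ge1$.

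Suppose that $|R|>n/2$. We may assume $n/s\ge8\sqrt\kappa$, since otherwise the claim follows from $\rho\ge0$. Put $m=\lceil s/2\rceil$ and $L=\lfloor n/(4m)\rfloor\ge n/(8s)$. Choose $m$ successive windows of size $2L$ in $R$. A vector supported on the windows, with at most one sign change on each, has at most $2m-1\le s$ sign changes. Theorem~\ref{thm:win} and~\eqref{eq:red1} give
\[
\rho\ge m\log\frac{L^2}\kappa\ge s\log\frac n{8\sqrt\kappa\,s}.
\]

For the upper bound, choose $J$ with $n/s\le2^J<2n/s$. Pad vectors with zeros to the next multiple of $2^J$, which is at most $3n$. For $0\le j\le J$, let $Y_j(x)$ list the weights of $x$ on the consecutive blocks of length $2^j$. The vector $Y_J$ has at most $s$ entries, so it takes $(2n/s)^{O(s)}$ values.

For each $j<J$, color the possible values of $Y_j$ greedily, so that distinct vectors differing in at most $2s$ entries receive different colors. This requires at most
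\[
\sum_{i\le2s}\binom{3n}i(2^J+1)^i=(2n/s)^{O(s)}
\]
colors. Classify $x$ by $Y_J(x)$ together with the colors of $Y_0(x),\dots,Y_{J-1}(x)$.

Suppose that $x,y$ lie in one class and that $x-y$ has at most $s$ sign changes. Assume $Y_{j+1}(x)=Y_{j+1}(y)$. Then $x=y$ on every block of length $2^{j+1}$ on which $x-y$ has no sign change, and at most $s$ blocks remain. Thus $Y_j(x)$ and $Y_j(y)$ differ in at most $2s$ entries. Since they have the same color, they are equal. By downward induction, $x=Y_0(x)=Y_0(y)=y$.

Every class is therefore conflict-free, and there are $(2n/s)^{O(s(J+1))}$ classes. Applying Proposition~\ref{prop:star} to a class of largest measure gives the upper bound on $\rho$.

Finally, $\rho$ is nondecreasing in $s$. The upper bound shows that $\rho=o(n)$ when $s=o(n)$. If $s\ge\sigma n$ infinitely often, for some $\sigma>0$, apply the lower bound with $\lfloor\sigma'n\rfloor$ moves for a sufficiently small $\sigma'\le\sigma$. It shows that $\rho=\Omega(n)$ along these $n$, with a constant depending on $\sigma'$.
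\end{proof}

\section{Open Questions and Future Work}
\label{sec:future}

We have determined, to first order, what a slowly moving adversary costs in the Diamond Network when the nodes act round by round. Two gaps remain. Theorem~\ref{thm:main} does not decide whether the term $\log\log\ell$ is really present. For $s\ge2$, Theorem~\ref{thm:many} does not give the order of $M(n,s)$, and we do not know the correct power of $n$ even for $s=2$. It would also be interesting to extend the results to the families of two-level networks in~\cite{BKR}. The main obstacle is to find an analogue of Lemma~\ref{lem:dich} for nodes with more than two inputs.

\end{document}
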